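# INERTIA IN PLACE OF RELAXATION: A THRESHOLD FOR HALPERN SIMULTANEOUS ALGORITHMS WITH DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern algorithms for $\tau$-demicontractive mappings in Hilbert spaces rely on a relaxation step. We ask how much of this relaxation can be replaced by $m$ inertial terms. The answer is governed by $\kappa_m=\cos^{m+2}\frac{\pi}{m+2}$. If $\tau<\kappa_m$, an explicit positive average of the last $m+1$ iterates makes the unrelaxed simultaneous algorithm converge strongly to a common fixed point, under the usual assumptions of consistency and demiclosedness and the usual conditions on the remaining parameters. If $\tau>\kappa_m$, then for any prescribed vanishing anchoring parameters, one family of mappings on $\ell_2$ defeats every choice of inertial coefficients, adaptive or not, that gives the newest iterate a nonzero coefficient. We also find the corresponding threshold under partial relaxation. The case of equality is left open.

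**Keywords.** Multi-step inertia; Demicontractive mapping; Halpern iteration; Chebyshev polynomial; Anderson acceleration.

## 1. Introduction

A demicontractive mapping may push points away from its fixed points, as $x\mapsto-kx$ does for $k>1$. Iterative methods therefore mix the mapping with the identity until it becomes quasi-nonexpansive. Many methods also contain an inertial step, which is added for speed and treated as a disturbance in the convergence proof.

In 2008, Maingé [13] analyzed the inertial Mann algorithm
$$u_n=x_n+\delta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n. \tag{1.1}$$
For quasi-nonexpansive $T$ with $I-T$ demiclosed at the origin, and constant parameters $\delta\in[0,1)$ and $\lambda>0$, Maulén, Fierro and Peypouquet [14] obtained weak convergence when $\lambda(1-\delta+2\delta^2)<(1-\delta)^2$. Combettes and Glaudin [4] allowed $u_n$ to be an affine combination of earlier iterates. They showed that suitable averages make relaxation unnecessary for quasi-nonexpansive mappings.

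In 2020, Xiao, Huang and Wang [18], extending [17], considered $\tau_i$-demicontractive mappings $U_1,\dots,U_s$ and the algorithm
$$\begin{cases}u_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=\alpha_n^0u_n+\sum_{i=1}^s\alpha_n^iU_iu_n,\\ x_{n+1}=v_nu+(1-v_n)y_n.\end{cases} \tag{1.2}$$
Their strong convergence theorem assumes, among other things, that
$$\frac{\delta_n}{v_n}\|x_n-x_{n-1}\|\to0,\qquad \liminf_{n\to\infty}\alpha_n^0>\tau:=\max_i\tau_i. \tag{1.3}$$

In all these results the relaxed mapping applied to $u_n$ is quasi-nonexpansive, at least for large $n$. However, the theorem in [18] does not restrict the sign of $\delta_n$, and a value in $(-1,0)$ averages the iterates instead of extrapolating them. This suggests a question: *can the inertial step do the work of $\alpha_n^0$, and up to which value of $\tau$?*

We answer it for any number $m\ge1$ of inertial terms. Set
$$\kappa_m=\cos^{m+2}\frac{\pi}{m+2},\qquad \Lambda_n=\sum_{i=1}^s\frac{\alpha_n^i}{1-\tau_i}. \tag{1.4}$$
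Thus $\kappa_1=\frac18$, $\kappa_2=\frac14$, $\kappa_4=\frac{27}{64}$, and $1-\kappa_m\sim\pi^2/(2m)$. The second condition in (1.3) forces $\limsup\Lambda_n<1$. For explicit constant coefficients, Theorem 3.1 replaces both conditions in (1.3) by $\limsup\Lambda_n<1/(1-\kappa_m)$. Theorem 3.2 shows that, for prescribed parameters with $\inf\Lambda_n>1/(1-\kappa_m)$ and $v_n\to0$, no rule for the inertial coefficients works for all families, provided the newest iterate always has a nonzero coefficient. The rule may use the whole history and even the mappings themselves.

The closest idea we know comes from delayed feedback control. Dmitrishin, Hagelstein, Khamitova, Korenovskyi and Stokolos [5] find the memory needed to stabilize locally a fixed point of a differentiable map of the line. Our problem is global, requires no continuity, and includes adaptive rules. Memory-dependent results for Anderson's rule [1] applied to contractions appear in [11, 15].

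Several of our tools are borrowed. The Chebyshev argument is of the kind used for polynomials with a prescribed zero in [10], and we claim no priority for the polynomial inequality itself. Passing from a frequency inequality to a quadratic energy is standard in control theory; see [12]. Rotating orbits serve as counterexamples in [6]. A duality between polynomials and measures on the circle is used in [9] to bound the rates of adaptive proximal methods.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_F$ denotes the metric projection onto a closed convex set $F$.

**Definition 2.1.** Let $\tau<1$. A mapping $U:C\to C$ with $\operatorname{Fix}(U)\ne\emptyset$ is *$\tau$-demicontractive* if $\|Ux-q\|^2\le\|x-q\|^2+\tau\|x-Ux\|^2$ for all $x\in C$ and $q\in\operatorname{Fix}(U)$. Equivalently,
$$2\langle x-Ux,x-q\rangle\ge(1-\tau)\|x-Ux\|^2. \tag{2.1}$$
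We call $I-U$ *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

A point $q\in C$ is fixed exactly when (2.1) holds for all $x\in C$, as the choice $x=q$ shows. Hence $\operatorname{Fix}(U)$ is closed and convex.

We use four classical results.

- **Fejér–Riesz theorem.** A nonnegative cosine polynomial of degree at most $d$ equals $|h(e^{\mathrm i\phi})|^2$ for a real polynomial $h$ of degree at most $d$.
- **Minimax theorem** [16]. If $X$ is compact and convex, $Y$ is convex, and $f$ is separately continuous, concave on $X$ and convex on $Y$, then $\max_X\inf_Yf=\inf_Y\max_Xf$.
- **Kirszbraun's theorem** (see [2]). A Lipschitz mapping from a subset of $H$ into $H$ has a Lipschitz extension to $H$.
- **Opial's lemma** (see [2]). If $\|x_n-q\|$ converges for each $q$ in a nonempty set $F$ containing all weak cluster points of $\{x_n\}$, then $\{x_n\}$ converges weakly to a point of $F$.

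The first lemma is a quantitative form of [3, Corollary 3.4].

**Lemma 2.1.** *Let $U_i$ be $\tau_i$-demicontractive $(1\le i\le s)$ with a common fixed point $q$. Let $\alpha^0,\dots,\alpha^s\ge0$ have sum $1$. For $x\in C$, put*
$$y=\alpha^0x+\sum_{i=1}^s\alpha^iU_ix,\qquad \Lambda=\sum_{i=1}^s\frac{\alpha^i}{1-\tau_i},\qquad r=\sum_{i=1}^s\alpha^i(1-\tau_i)\|x-U_ix\|^2.$$
*Then, for every $\sigma<1$,*
$$\|y-q\|^2-\|x-q\|^2-\sigma\|x-y\|^2\le-\big(1-(1-\sigma)\Lambda\big)r.$$

*Proof.* The left side equals $-2\langle x-y,x-q\rangle+(1-\sigma)\|x-y\|^2$. By (2.1), $2\langle x-y,x-q\rangle\ge r$. By the Cauchy–Schwarz inequality, $\|x-y\|^2\le\Lambda r$. □

**Lemma 2.2.** [8] *Let $S_n,\eta_n\ge0$ and $\lambda_n\in(0,1)$ satisfy*
$$S_{n+1}\le(1-\lambda_n)S_n+\lambda_n\beta_n,\qquad S_{n+1}\le S_n-\eta_n+\mu_n,$$
*where $\sum\lambda_n=\infty$ and $\mu_n\to0$. If $\limsup_k\beta_{n_k}\le0$ along every subsequence with $\eta_{n_k}\to0$, then $S_n\to0$.*

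From now on, $m\ge1$, $N=m+2$ and $\rho=\cos(\pi/N)$, so that $\kappa_m=\rho^N$. We write $T_N$ for the Chebyshev polynomial, $\mathbb T$ for the unit circle, and $|a|$ for the Euclidean norm. Let
$$\mathcal A=\Big\{a\in\mathbb R^{m+1}:\sum_{j=0}^ma_j=1\Big\},\qquad Q_a(z)=\sum_{j=0}^ma_jz^{j+1},$$
$$\Phi_\sigma(a,z)=|Q_a(z)|^2+\sigma|1-Q_a(z)|^2-1.$$
Expanding the squares gives
$$(1+\sigma)\Phi_\sigma(a,z)=|\sigma-(1+\sigma)Q_a(z)|^2-1. \tag{2.2}$$

**Lemma 2.3.** *If $\sigma>\kappa_m$, then $\max_{z\in\mathbb T}\Phi_\sigma(a,z)>0$ for every $a\in\mathcal A$.*

*Proof.* Suppose not. By (2.2), the polynomial $f=\sigma-(1+\sigma)Q_a=\sum_{k=0}^{N-1}f_kz^k$ satisfies $|f|\le1$ on $\mathbb T$. Also $f(0)=\sigma$ and $f(1)=-1$. Put $g=\sum_kf_kT_{|N-2k|}$, so that
$$g(\cos\phi)=\operatorname{Re}\big(e^{-\mathrm iN\phi}f(e^{2\mathrm i\phi})\big).$$
Then $|g|\le1$ on $[-1,1]$ and $g(1)=-1$, whence $g'(1)\le0$. Moreover, $g$ has degree $N$, the parity of $N$, and leading coefficient $2^{N-1}\sigma$.

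Since $T_N(\rho)=-1$, parity allows us to write
$$T_N(\rho t)-g(t)=(t^2-1)e(t).$$
Here $e$ has degree $N-2$, the parity of $N$, and leading coefficient $2^{N-1}(\kappa_m-\sigma)<0$.

Consider the nodes $t_k=\rho^{-1}\cos(k\pi/N)$ for $1\le k\le N-1$, which decrease from $1$ to $-1$. We claim that $(-1)^{k-1}e(t_k)\ge0$. At interior nodes this follows from $T_N(\rho t_k)=(-1)^k$ and $|g|\le1$. Since $T_N'(\rho)=0$, we have $2e(1)=-g'(1)\ge0$, which is the case $k=1$. Parity gives the case $k=N-1$.

By Lagrange interpolation, the leading coefficient of $e$ is
$$\sum_{k=1}^{N-1}\frac{e(t_k)}{\prod_{l\ne k}(t_k-t_l)}.$$
The $k$th denominator has sign $(-1)^{k-1}$, so the sum is nonnegative. This is a contradiction. □

Define real functions $c_k$ and a vector $a^*$ by
$$T_N(\cos\psi\cos\phi)=\sum_{k=0}^Nc_k(\psi)e^{\mathrm i(2k-N)\phi},\qquad a_j^*=-\frac{2(m+1-j)}{N(1+\kappa_m)}\,c_{j+1}\Big(\frac\pi N\Big)\quad(0\le j\le m). \tag{2.3}$$
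For $m=1$ this gives $a^*=(\frac23,\frac13)$. For $m=2$ it gives $a^*=(\frac35,\frac15,\frac15)$.

**Lemma 2.4.** *We have $a^*\in\mathcal A$ and $\Phi_{\kappa_m}(a^*,\cdot)\le0$ on $\mathbb T$. All entries of $a^*$ are positive.*

*Proof.* Put $G(\phi)=T_N(\rho\cos\phi)$ and $f=\kappa_m-(1+\kappa_m)Q_{a^*}$. Since $2c_0(\pi/N)=\rho^N$, termwise differentiation yields
$$G(\phi)+\frac{\mathrm i}{N}G'(\phi)=\sum_{k=0}^{N}\frac{2(N-k)}Nc_k\Big(\frac\pi N\Big)e^{\mathrm i(2k-N)\phi}=e^{-\mathrm iN\phi}f(e^{2\mathrm i\phi}).$$
At $\phi=0$ we get $f(1)=-1$, that is, $a^*\in\mathcal A$. The function $\gamma(\phi)=\arccos(\rho\cos\phi)$ satisfies $|\gamma'|\le1$, and $G=\cos N\gamma$. Therefore
$$|f(e^{2\mathrm i\phi})|^2=\cos^2N\gamma+(\gamma')^2\sin^2N\gamma\le1.$$
By (2.2), $\Phi_{\kappa_m}(a^*,\cdot)\le0$ on $\mathbb T$.

It remains to show that $c_k(\pi/N)<0$ for $1\le k\le N-1$. Chebyshev's equation $(1-x^2)T_N''-xT_N'+N^2T_N=0$ shows that $w=T_N(\cos\psi\cos\phi)$ satisfies
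$$w_{\psi\psi}-\frac{w_\psi}{\sin\psi\cos\psi}+\frac{w_{\phi\phi}}{\cos^2\psi}+N^2w=0\qquad(0<\psi<\pi/2).$$
Take Fourier coefficients in $\phi$ and put $h(\psi)=-c_k(\psi)\sqrt{\cot\psi}$. We obtain
$$h''+N^2h=\Theta h,\qquad \Theta(\psi)=\frac{3}{4\sin^2\psi}+\frac{4(2k-N)^2-1}{4\cos^2\psi}.$$
Note that $\Theta>0$ on $(0,\pi/3)$. Next,
$$w=\cos N\phi-\frac{\psi^2}2\cos\phi\,T_N'(\cos\phi)+O(\psi^4),$$
$$\cos\phi\,T_N'(\cos\phi)=N\cos N\phi+N\sum_{l=1}^{N-1}e^{\mathrm i(2l-N)\phi}.$$
Thus the analytic function $c_k$ equals $-\frac N2\psi^2+O(\psi^4)$. In particular, $h>0$ near $0$, and both $h$ and $h'$ tend to $0$ as $\psi\downarrow0$.

Suppose that $h$ has a first positive zero $\psi_0\le\pi/N$. The function $J=h'\sin N\psi-Nh\cos N\psi$ satisfies $J(0+)=0$ and $J'=\Theta h\sin N\psi>0$ on $(0,\psi_0)$. Hence $J(\psi_0)>0$. But $J(\psi_0)=h'(\psi_0)\sin N\psi_0\le0$. This contradiction proves that $h(\pi/N)>0$. □

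**Lemma 2.5.** *Let $0\le\sigma<\kappa_m$. There are $\varepsilon>0$ and a real symmetric matrix $(b_{jk})_{j,k=0}^m$ such that $V(\xi_0,\dots,\xi_m)=\sum_{j,k}b_{jk}\langle\xi_j,\xi_k\rangle$ has the following properties.*

(i) *For $\xi_0,\dots,\xi_{m+1}\in H$ and $\bar\xi=\sum_{j=0}^ma_j^*\xi_{j+1}$,*
$$V(\xi_0,\dots,\xi_m)-V(\xi_1,\dots,\xi_{m+1})\le\|\xi_0\|^2-\|\bar\xi\|^2-\sigma\|\xi_0-\bar\xi\|^2-\varepsilon\sum_{j=1}^{m+1}\|\xi_0-\xi_j\|^2.$$

(ii) *$V(\xi_0,\dots,\xi_m)\ge\varepsilon\sum_{j=0}^m\|\xi_j\|^2$.*

(iii) *$\sum_{k=0}^mb_{0k}=1$.*

*Proof.* Write $Q=Q_{a^*}$. Since all $a_j^*$ are positive, the only zero of $1-Q$ on $\mathbb T$ is $z=1$, and it is simple. By Lemma 2.4, $-\Phi_\sigma(a^*,z)\ge(\kappa_m-\sigma)|1-Q(z)|^2$ on $\mathbb T$. So for small $\varepsilon>0$, the Fejér–Riesz theorem gives real numbers $h_j$ with
$$-\Phi_\sigma(a^*,z)-\varepsilon\sum_{j=1}^{m+1}|1-z^j|^2=\Big|\sum_{j=0}^{m+1}h_jz^j\Big|^2\qquad(z\in\mathbb T). \tag{2.4}$$

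Subtract $\|\sum_jh_j\xi_j\|^2$ from the right side of (i), and write the result as $\sum_{j,k=0}^{m+1}\omega_{jk}\langle\xi_j,\xi_k\rangle$ with $(\omega_{jk})$ symmetric. Identity (2.4) says that $\sum\omega_{jk}z^{j-k}=0$ on $\mathbb T$. Thus every diagonal of $(\omega_{jk})$ has sum zero. Put
$$b_{jk}=\sum_{l=0}^{\min\{j,k\}}\omega_{j-l,k-l}.$$
Then $b_{jk}=0$ when $\max\{j,k\}=m+1$. Also $\omega_{jk}=b_{jk}-b_{j-1,k-1}$, where entries with a negative index are zero. Consequently, $\sum\omega_{jk}\langle\xi_j,\xi_k\rangle$ equals the left side of (i). This proves (i) in every real Hilbert space.

Let $L$ be the shift on $H^{m+1}$ that inserts $0$ in front and drops the last entry. Taking $\xi_0=0$ in (i) gives $V(X)\ge V(LX)+\varepsilon\|X\|^2$. Since $L^{m+1}=0$, iteration gives (ii).

Finally, apply (i) to the scalars $(1+t,1,\dots,1)$. We get $2t\sum_kb_{0k}\le2t+O(t^2)$ for $t$ of either sign, which gives (iii). □

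## 3. Multi-step inertial Halpern simultaneous algorithms

Let $\alpha_n^0,\dots,\alpha_n^s\ge0$ have sum $1$, let $v_n\in[0,1)$, and let $a_n=(a_{n,0},\dots,a_{n,m})\in\mathcal A$. Given $u,x_{-m},\dots,x_0\in C$, consider
$$\begin{cases}u_n=\sum_{j=0}^ma_{n,j}x_{n-j},\\ y_n=\alpha_n^0u_n+\sum_{i=1}^s\alpha_n^iU_iu_n,\\ x_{n+1}=v_nu+(1-v_n)y_n.\end{cases} \tag{3.1}$$
The first line is the general step with $m$ inertial terms, since
$$u_n=x_n+\sum_{k=1}^m\delta_{n,k}(x_{n-k+1}-x_{n-k}),\qquad \delta_{n,k}=-\sum_{j\ge k}a_{n,j}.$$
For $m=1$ we recover (1.2). Recall $\Lambda_n$ from (1.4).

**Theorem 3.1.** *Let $U_i:C\to C$ be $\tau_i$-demicontractive, with $I-U_i$ demiclosed at the origin $(1\le i\le s)$, and let $F=\bigcap_i\operatorname{Fix}(U_i)\ne\emptyset$. Take $a_n=a^*$ from (2.3) for all $n$, and assume that*
$$\liminf_{n\to\infty}\alpha_n^i>0\quad(1\le i\le s),\qquad \limsup_{n\to\infty}\Lambda_n<\frac1{1-\kappa_m}.$$
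*Then all points in (3.1) belong to $C$, and the following hold.*

(a) *If $v_n\in(0,1)$, $v_n\to0$ and $\sum v_n=\infty$, then $\{x_n\}$ converges strongly to $P_Fu$.*

(b) *If $v_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* By Lemma 2.4, every line of (3.1) is a convex combination, so all points lie in $C$.

Choose $\sigma\in(0,\kappa_m)$ and $\gamma>0$ such that $1-(1-\sigma)\Lambda_n\ge\gamma$ for all large $n$. We consider only such $n$. Take $V$ and $\varepsilon$ from Lemma 2.5, and put
$$r_n=\sum_{i=1}^s\alpha_n^i(1-\tau_i)\|u_n-U_iu_n\|^2,\qquad D_n=\sum_{j=0}^m\|y_n-x_{n-j}\|^2.$$
For $q\in F$, let $S_n(q)=V(x_n-q,\dots,x_{n-m}-q)$. Lemmas 2.1 and 2.5(i) give
$$V(y_n-q,x_n-q,\dots,x_{n-m+1}-q)\le S_n(q)-\gamma r_n-\varepsilon D_n. \tag{3.2}$$

(a) After a translation, we may assume that $P_Fu=0$. Then $\langle u,q\rangle\le0$ for all $q\in F$. Write $S_n=S_n(0)$. Since $x_{n+1}=y_n+v_n(u-y_n)$, Lemma 2.5(iii) yields
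$$S_{n+1}=V(y_n,x_n,\dots,x_{n-m+1})+2v_n\langle u-y_n,y_n+d_n\rangle+b_{00}v_n^2\|u-y_n\|^2,$$
where $d_n=\sum_{k=1}^mb_{0k}(x_{n+1-k}-y_n)$. Now $\|d_n\|^2$ is at most a constant times $D_n$. By (3.2) and Young's inequality, there is a constant $K$ with
$$S_{n+1}\le S_n-\gamma r_n-\frac\varepsilon2D_n+2v_n\langle u,y_n\rangle-2v_n\|y_n\|^2+Kv_n^2(1+\|y_n\|^2).$$

Because $\|x_{n-j}\|^2\le2\|y_n\|^2+2D_n$, there is $c\in(0,1)$ with $cS_n\le\|y_n\|^2+D_n$. Hence $-v_n\|y_n\|^2\le-cv_nS_n+v_nD_n$. Once $v_n\le\varepsilon/4$ and $Kv_n\le1/2$, we obtain
$$S_{n+1}\le(1-cv_n)S_n-\eta_n+v_n\theta_n, \tag{3.3}$$
where
$$\eta_n=\gamma r_n+\frac\varepsilon4D_n,\qquad \theta_n=2\langle u,y_n\rangle-\frac12\|y_n\|^2+Kv_n.$$
Since $\theta_n\le2\|u\|^2+\frac12$, inequality (3.3) shows that $\{S_n\}$ is bounded. By Lemma 2.5(ii), $\{x_n\}$ is bounded. So are $u_n$ and $y_n=(x_{n+1}-v_nu)/(1-v_n)$. In particular, $v_n\theta_n\to0$.

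Suppose that $\eta_{n_k}\to0$. Since $\liminf\alpha_n^i>0$, we have $u_{n_k}-U_iu_{n_k}\to0$ for every $i$, and hence $y_{n_k}-u_{n_k}\to0$. By demiclosedness, every weak cluster point of $\{y_{n_k}\}$ lies in $F$. Therefore $\limsup_k\langle u,y_{n_k}\rangle\le0$, and so $\limsup_k\theta_{n_k}\le0$. Lemma 2.2, with $\lambda_n=cv_n$, $\beta_n=\theta_n/c$ and $\mu_n=v_n\theta_n$, gives $S_n\to0$. By Lemma 2.5(ii), $x_n\to0$.

(b) Here $x_{n+1}=y_n$. By (3.2), $S_n(q)$ converges for every $q\in F$, and $r_n,D_n\to0$. Thus $\{x_n\}$ is bounded and $x_{n-j}-x_n\to0$ for $0\le j\le m$. It follows that
$$S_n(q)-\Big(\sum_{j,k}b_{jk}\Big)\|x_n-q\|^2\to0.$$
The coefficient is positive by Lemma 2.5(ii), so $\|x_n-q\|$ converges. Since $u_n-x_n\to0$ and $r_n\to0$, all weak cluster points of $\{x_n\}$ lie in $F$. Opial's lemma completes the proof. □

We next show that adaptive coefficients cannot raise the threshold. In the following theorem, the mappings are chosen before the coefficients.

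**Theorem 3.2.** *Let the numbers $\tau_i<1$, the weights $\alpha_n^i$ and the parameters $v_n\in[0,1)$ be prescribed, with*
$$v_n\to0,\qquad \inf_n\Lambda_n>\frac1{1-\kappa_m}.$$
*Let $C=H=\ell_2$ and $u=0$. There are $\tau_i$-demicontractive mappings $U_i:H\to H$ and starting points $x_{-m},\dots,x_0$ with the following properties.*

(a) *$\operatorname{Fix}(U_i)=\{0\}$, and $\|x-U_ix\|\ge c\|x\|$ for some $c>0$ and all $x$. In particular, $I-U_i$ is demiclosed at the origin.*

(b) *Every sequence $\{a_n\}\subset\mathcal A$ with $a_{n,0}\ne0$ for all $n$ produces the same sequence $\{x_n\}$ in (3.1). The origin is not a weak cluster point of $\{x_n\}$ or of $\{u_n\}$.*

*If $\vartheta\in(0,1]$ is given and (b) is required only for coefficients with $|a_{n,0}|\ge\vartheta|a_n|$, then the $U_i$ can be chosen Lipschitz.*

*Proof.* Put $\sigma=1-1/\inf_n\Lambda_n\in(\kappa_m,1)$ and $\bar\Lambda=\max_i(1-\tau_i)^{-1}$, so that $1<\Lambda_n\le\bar\Lambda$. Write
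$$\Gamma(w,y)=\|w\|^2+\sigma\|w-y\|^2-\|y\|^2.$$
Note that $(m+1)|a|^2\ge1$ on $\mathcal A$.

*Step 1: one measure for all coefficients.* Let $\ell$ be normalized arc length on $\mathbb T$. Then
$$\int\Phi_\sigma(a,z)\,d\ell(z)=(1+\sigma)|a|^2+\sigma-1\ge|a|^2-1. \tag{3.4}$$
The continuous function $a\mapsto\max_{\mathbb T}\Phi_\sigma(a,\cdot)$ is positive on $\mathcal A$ by Lemma 2.3 and coercive by (3.4). It therefore has a minimum $M>0$.

The integral $\int\Phi_\sigma(a,z)\,d\mu(z)$ is convex and continuous in $a$. It is affine and continuous in $\mu$ on the weak* compact set of probability measures on $\mathbb T$. The minimax theorem provides a probability measure $\mu_0$ with $\int\Phi_\sigma(a,z)\,d\mu_0\ge M$ for every $a\in\mathcal A$.

Choose $t\in(0,\frac12)$ with $(\frac12-t)M\ge t$. Let $\mu_1$ be the unit mass at $z=1$, and set
$$\mu=\tfrac12\mu_1+(\tfrac12-t)\mu_0+t\ell.$$
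Since $\Phi_\sigma(a,1)=0$, we have $\int\Phi_\sigma(a,z)\,d\mu\ge t|a|^2$ on $\mathcal A$.

Regard $H_0=L^2(\mu;\mathbb C)$ as a real Hilbert space, and consider the unit vectors $\xi_n(z)=z^{-n}$. Since $\sum_ja_j\xi_{n-j}=Q_a\xi_{n+1}$,
$$\Gamma\Big(\sum_ja_j\xi_{n-j},\,\xi_{n+1}\Big)\ge t|a|^2\qquad(a\in\mathcal A). \tag{3.5}$$
Since $\mu\ge t\ell$, all finite real combinations satisfy
$$\Big\|\sum_kd_k\xi_k\Big\|^2\ge t\sum_kd_k^2. \tag{3.6}$$

*Step 2: the orbit.* Replacing $\xi_{n+1}$ by $\lambda\xi_{n+1}$, with $\lambda$ real, changes the left side of (3.5) by at most
$$(m+1)|a|^2\big(2|\lambda-1|+|\lambda^2-1|\big).$$
Hence there is $n_0\ge1$ such that
$$\Gamma\Big(\sum_ja_j\xi_{n-j},\,\frac{\xi_{n+1}}{1-v_n}\Big)\ge\frac t2|a|^2\qquad(n\ge n_0,\ a\in\mathcal A). \tag{3.7}$$

Identify $H$ with the separable space $H_0\oplus\ell_2$, and let $\{e_n\}_{n\ge-m}$ be orthonormal in the second summand. Define
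$$x_n=\xi_n+R_ne_n\quad(n\ge-m),\qquad y_n^*=\frac{x_{n+1}}{1-v_n}\quad(n\ge0),$$
with $R_n$ chosen as follows. Put $R_n=0$ for $n\ge n_0$. For $n=n_0-1,\dots,0$ in turn, choose $R_n\ge R_{n+1}$ with $R_n^2\ge1+(m+1)\|y_n^*\|^2$. Put $R_n=R_0$ for $n<0$.

For every $n\ge0$, $a\in\mathcal A$ and $w=\sum_ja_jx_{n-j}$, we claim that
$$\Gamma(w,y_n^*)\ge\frac t2|a|^2. \tag{3.8}$$
For $n\ge n_0$ this follows from (3.7), because $y_n^*\in H_0$ and the component of $w$ orthogonal to $H_0$ only increases $\Gamma$. For $n<n_0$ it follows from $\|w\|^2\ge R_n^2|a|^2\ge|a|^2+\|y_n^*\|^2$.

Since $\{x_n\}$ is bounded, we also have $\|w\|\le K|a|$, with $K$ independent of $n$ and $a$.

*Step 3: the mappings.* By (3.6), the vectors $x_n$ are linearly independent. Thus the sets
$$E_n=\Big\{\sum_ja_jx_{n-j}:a\in\mathcal A,\ a_0\ne0\Big\}\qquad(n\ge0)$$
are pairwise disjoint. Define
$$Ww=w-\frac{w-y_n^*}{\Lambda_n}\qquad(w\in E_n),$$
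and let $W=0$ elsewhere. For $w\in E_n$, inequality (3.8) and $1-1/\Lambda_n\ge\sigma$ give
$$\|w\|^2-\|Ww\|^2=\frac{\|w\|^2-\|y_n^*\|^2+(1-1/\Lambda_n)\|w-y_n^*\|^2}{\Lambda_n}\ge\frac{t}{2\bar\Lambda K^2}\|w\|^2.$$
So there is $\beta\in(0,1)$ such that
$$\|Wx\|\le\beta\|x\|\qquad(x\in H). \tag{3.9}$$

Set $U_i=I-(1-\tau_i)^{-1}(I-W)$. Property (a) follows from (3.9). So does $2\langle x-Wx,x\rangle\ge\|x-Wx\|^2$, which is (2.1) for $U_i$ with $q=0$. Thus $U_i$ is $\tau_i$-demicontractive.

Suppose that (3.1) has produced our points up to index $n$, and that $a_{n,0}\ne0$. Then $u_n\in E_n$, and
$$y_n=u_n-\Lambda_n(u_n-Wu_n)=y_n^*.$$
The next iterate is therefore $(1-v_n)y_n^*=x_{n+1}$. Finally, if $\chi\in H_0$ is the indicator function of $\{1\}$, then $\langle x_n,\chi\rangle=\langle u_n,\chi\rangle=\mu(\{1\})\ge\frac12$ for all $n$. This proves (b).

*Step 4: Lipschitz mappings.* Let $E_n^\vartheta$ be the part of $E_n$ where $|a_0|\ge\vartheta|a|$. On each $E_n^\vartheta$, the mapping $W$ is nonexpansive. If $w\in E_n^\vartheta$ and $w'\in E_k^\vartheta$ with $k<n$, then (3.6) and (3.9) give
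$$\|w-w'\|\ge\sqrt t\,|a_0|\ge\frac{\sqrt t\,\vartheta}{K}\|w\|,\qquad \|Ww-Ww'\|\le2\|w\|+\|w-w'\|.$$
Hence $W$ is Lipschitz on $\bigcup_nE_n^\vartheta$, and this restriction has a Lipschitz extension $\widetilde W$ to $H$.

Redefine $Wx$ as the projection of $\widetilde Wx$ onto the closed ball with center $0$ and radius $\beta\|x\|$. This projection is $1$-Lipschitz both in the point and in the radius. The new $W$ is therefore Lipschitz, satisfies (3.9), and is unchanged on each $E_n^\vartheta$. The rest of Step 3 applies to it. □

When all $\tau_i$ equal $\tau$, we have $\Lambda_n=(1-\alpha_n^0)/(1-\tau)$. The two theorems then give the following answers to our question. In both corollaries, the weights and anchoring parameters are prescribed, with $\liminf\alpha_n^i>0$ for $1\le i\le s$, $v_n\in(0,1)$, $v_n\to0$ and $\sum v_n=\infty$. A family is called *$\tau$-admissible* if its members are $\tau$-demicontractive and have a common fixed point, and each $I-U_i$ is demiclosed at the origin.

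**Corollary 3.1.** *Let $\alpha_n^0=0$ for all $n$.*

(a) *If $\tau<\kappa_m$, then (3.1) with $a_n=a^*$ converges strongly to $P_Fu$ for every $\tau$-admissible family.*

(b) *If $\kappa_m<\tau<1$, then there are a $\tau$-admissible family on $\ell_2$, an anchor and starting points for which no coefficients with $a_{n,0}\ne0$ for all $n$ give even weak convergence to a common fixed point.*

Within this class of rules, the number of inertial terms needed to dispense with relaxation is therefore asymptotic to $\pi^2/(2(1-\tau))$ as $\tau\uparrow1$.

**Corollary 3.2.** *Consider algorithm (1.2).*

(a) *If $\delta_n=-\frac13$ for all $n$ and $\liminf\alpha_n^0>(8\tau-1)/7$, then $x_n\to P_Fu$ for every $\tau$-admissible family.*

(b) *If $\tau<1$ and $\sup\alpha_n^0<(8\tau-1)/7$, then there are a $\tau$-admissible family on $\ell_2$, an anchor and starting points for which no sequence $\{\delta_n\}\subset\mathbb R\setminus\{-1\}$ gives weak convergence to a common fixed point.*

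**Remark 3.1.** Compared with [18, Theorem 3.1], the choice $\delta_n=-\frac13$ removes the first condition in (1.3) and lowers the bound on $\alpha_n^0$ from $\tau$ to $(8\tau-1)/7$. It also keeps $u_n$ in the domain $C$, which positive inertia need not do. Formally inserting $\delta=-\frac13$ into the condition of [14], proved there for $\delta\ge0$, gives the same constant $\frac87=1/(1-\kappa_1)$. Our results concern the range of convergence, and we make no claim of acceleration. We do not decide the borderline case $\Lambda_n\equiv1/(1-\kappa_m)$.

**Remark 3.2.** Take $s=1$, $v_n=0$ and $\alpha_n^1=\lambda\in(0,1]$. After the initial steps, (3.1) reads
$$u_{n+1}=\sum_{j=0}^ma_{n+1,j}\big((1-\lambda)u_{n-j}+\lambda Uu_{n-j}\big).$$
This is the form of Anderson acceleration [1] with memory $m$ and mixing parameter $\lambda$. Its start-up phase corresponds to zero coefficients on the older entries. If $\lambda(1-\kappa_m)>1-\tau$, Theorem 3.2 shows that no regularization or safeguard of the coefficients that keeps $a_{n,0}\ne0$ ensures convergence to a fixed point for all $\tau$-admissible mappings.

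**Remark 3.3.** For constant coefficients, without anchor or relaxation, the obstruction is already linear and planar, and $a_0\ne0$ is not needed. Let $0<\tau<1$, and suppose that $\Phi_\tau(a,\cdot)$ is positive somewhere on $\mathbb T$. By continuity it is positive at some $z_0$ with $0<|z_0|<1$, and then $Q_a(z_0)\notin\{0,1\}$. The number $\zeta=1/Q_a(z_0)$ satisfies $|\zeta|^2<1+\tau|1-\zeta|^2$. Thus multiplication by $\zeta$ is $\tau$-demicontractive on $\mathbb C$, and $x_n=z_0^{-n}$ is an unbounded orbit.

For equal coefficients $a_j=1/(m+1)$, we have
$$\Phi_\tau(a,e^{\mathrm i\phi})=\Big(\frac{\tau(m+2)^2}4-\frac{m(m+2)}{12}\Big)\phi^2+O(\phi^4).$$
So the plain moving average admits such a counterexample for every $\tau\in[\frac13,1)$, however long its memory. In contrast, $\kappa_m\to1$.

We close with the family used in [18, Example 3.1].

**Example 3.1.** Let $U_ix=-2ix$ on $\mathbb R$ for $i=1,2,3$, so that $\tau_i=\frac{2i-1}{2i+1}$. Condition (1.3) requires $\liminf\alpha_n^0>\frac57$. Take instead $\alpha_n^0=0$ and $\alpha_n^i=\frac13$, with the Halpern [7] step $v_n=\frac1{n+2}$. Then $y_n=-4u_n$ and $\Lambda_n=\frac52$, so Theorem 3.1 applies when $\kappa_m>\frac35$. Since $\kappa_8=0.605\ldots$, eight inertial terms with the coefficients (2.3) give $x_n\to0$ for every anchor and all starting points. Since $\kappa_7=0.571\ldots$, Theorem 3.2 provides three mappings on $\ell_2$ with the same constants $\tau_i$ for which every rule with seven inertial terms and $a_{n,0}\ne0$ fails.
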